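# Weighted Projection Attains the Sharp Weak-factor Threshold in Gaussian Matrix Factor Models with a Short Time Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact strength at which the factors of a matrix factor model can be recovered. There are $T$ observations of size $p_1\times p_2$, where $p_1$ and $p_2$ grow proportionally and $T=o(p_1)$. The factor numbers are fixed and the errors are independent Gaussian variables. Split the scaled factor matrices into simultaneous orthogonal blocks. A block $B$ can be estimated consistently if $\|\sum_tB_t\otimes B_t\|>1$, and it cannot be detected consistently if this norm is below one. When the second-moment matrix of the factors is nonsingular there is only one block, so above a single threshold all row and column factors can be counted, including very faint ones. A weighted projection method attains the threshold given only an upper bound on the factor numbers. It also attains the smallest possible limiting errors for the loading spaces and common components. It runs in polynomial time for fixed $T$, and its cost is exponential in $T$ in general. After whitening, the guarantees extend to an unknown well-conditioned serial covariance and, if $T\to\infty$, to an unknown well-conditioned separable covariance.

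## 1 Introduction

Tables of economic indicators, portfolio returns and trade flows are naturally treated as matrix time series. Wang, Liu and Chen (2019) proposed for them the model
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T, \tag{1.1}$$
with a $p_1\times k_1$ row loading matrix $R$, a $p_2\times k_2$ column loading matrix $C$, and $k_1\times k_2$ factor matrices $F_t$. Chen and Fan (2023) estimated the loadings by separate principal component analyses of the rows and columns. Yu, He, Kong and Zhang (2022) observed that this leaves the joint structure partly unused. Projecting on one estimated loading space before estimating the other gave them faster rates and an iterative estimator of $(k_1,k_2)$, for pervasive factors.

How much can the joint structure deliver, and which projection extracts all of it? For vector models the corresponding question has an exact answer. Each factor has its own phase transition (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012; Onatski, 2012), below which consistent detection is impossible (Onatski, Moreira and Hallin, 2013). For (1.1), work on weak factors gives rates and sufficient orders of magnitude (Zhang and Xia, 2018; Han et al., 2024; Chen and Lam, 2024).

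We give the exact answer for Gaussian errors, proportional $p_1,p_2$, fixed $k_1,k_2$ and $T=o(p_1)$. The transitions belong to the irreducible blocks of the family $(F_t)$. A faint factor can be found whenever its block is above the threshold. For example, take $R^\top R=p_1I$, $C^\top C=p_2I$, independent errors of unit variance, and factors with a nonsingular second-moment matrix. There is then one transition, at
$$\sqrt{p_1p_2}\,\Big\|\sum_tF_t\otimes F_t\Big\|=1 .$$
Below it, no consistent test for the presence of factors exists. Above it, we estimate $(k_1,k_2)$ and the factor series consistently, and the loading spaces with optimal limiting error.

The closest earlier results treat the parameters that couple the observed matrices as given. Reeves (2020) and Chen, Mourrat and Xia (2022) computed the limiting mutual information for models that include (1.1) with known $F_t$. Rossetti and Reeves (2023) analysed message passing in that setting, and equation (2.3) below is its state evolution for Gaussian priors. Sharp spectral thresholds are known for block-structured spikes (Mergny, Ko and Krzakala, 2024; Bandeira et al., 2024) and for multi-view spiked Wigner matrices (Yang, Sen and Lu, 2026). In factor analysis the $F_t$ are arbitrary unknown matrices of unknown size. Our contribution is to determine which part of them the data identify, to estimate that part, and to reach the error of an oracle that knows them.

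Several tools are borrowed. Our operator is a matrix-weighted Bethe Hessian. Counting its negative eigenvalues follows Saade, Krzakala and Zdeborová (2014), and using its kernel follows Dall'Amico, Couillet and Tremblay (2021). The threshold quantity is a squared norm in the operator Hilbert space of Pisier (1996). The random matrix input comes from Bandeira, Boedihardjo and van Handel (2023), and the second-moment argument follows Montanari, Reichman and Zeitouni (2017).

Section 2 describes the model and the estimators. Section 3 states the assumptions and results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

We close with notation. Put $n=\sqrt{p_1p_2}$, $a=p_1/n$ and $b=p_2/n$, so that $ab=1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A *pair* $P=(P_1,P_2)$ consists of a matrix for the rows and a matrix for the columns. Products, transposes, inverses and the order $\preceq$ act on pairs componentwise. Pairs carry the inner product
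$$\langle P,P'\rangle=a\operatorname{tr}(P_1^\top P_1')+b\operatorname{tr}(P_2^\top P_2'),$$
with norm $|P|$. The positive constant $c$ may change between occurrences.

## 2 Matrix factor model and weighted projected estimators

### 2.1 Matrix factor model

From now on we scale (1.1) so that $R^\top R=I$, $C^\top C=I$, and the errors have variance $1/n$. Relative to the scaling in the introduction, this multiplies $F_t$ by $\sqrt n$.

A *core* of size $(m_1,m_2)$ is a family $B=(B_1,\dots,B_T)$ of $m_1\times m_2$ matrices, where zero sizes are allowed. Write $\|B\|_F^2=\sum_t\|B_t\|_F^2$. The *strength* of $B$ is
$$\kappa(B)=\Big\|\sum_tB_t\otimes B_t\Big\| .$$
Two cores are *equivalent* if $B_t'=O_1B_tO_2^\top$ for all $t$, with $O_1,O_2$ orthogonal.

Subspaces $(\mathcal S_1,\mathcal S_2)$ are *invariant* for $B$ if $B_t\mathcal S_2\subset\mathcal S_1$ and $B_t^\top\mathcal S_1\subset\mathcal S_2$ for all $t$. The core is *irreducible* if this happens only when both subspaces are zero or both are full. Orthogonal complements of invariant subspaces are invariant. Hence every core is equivalent to a direct sum of irreducible cores, called its *blocks*.

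Let $B_+$ be the sum of the blocks of strength greater than one. It is unique up to equivalence by Lemma B.2. We choose bases so that $F=F_+\oplus F_-$, and write $(k_1^+,k_2^+)$ for the size of $F_+$.

### 2.2 Weighted projection

For cores $B$ and $A$, define an operator on pairs by
$$\mathcal K_{B,A}P=\Big(b\sum_tB_tP_2A_t^\top,\ \ a\sum_tB_t^\top P_1A_t\Big),\qquad \eta_A=\mathcal K_{A,A}.$$
It is self-adjoint. Its nonzero eigenvalues are plus and minus the nonzero singular values of $\sum_tB_t\otimes A_t$. In particular $\|\eta_A\|=\kappa(A)$. Let $\nu_B(A,x)$ be the number of these singular values that exceed $x$.

The data $X$ also form a core. The operator $\mathcal K_{X,A}$ projects them on trial loadings and combines the projections with the weights $A_t$. A fixed point $w=(w_1,w_2)$ of the recursion of Yu et al. (2022), normalized to have orthonormal columns, solves $\mathcal K_{X,A}w=w\,\eta_A(I)$ with $A_t=w_1^\top X_tw_2$. We leave the weights free and add an identity term:
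$$H_Aw=w\{I+\eta_A(I)\}-\mathcal K_{X,A}w. \tag{2.1}$$

Let $N(A)$ be the number of negative eigenvalues of $H_A$. We will see that it approximates $\nu_F(A,1)$ when $\kappa(A)<1$. Varying $A$ therefore reveals information about $F$.

### 2.3 Estimation algorithms

The inputs are a fixed integer $m\ge\max(k_1,k_2)$ and a tolerance $\epsilon$. Nets refer to $\|\cdot\|_F$ and are chosen with $\exp\{O(T\log(1/\epsilon))\}$ points.

**Algorithm 1 (factor numbers and factor matrices).**

1. Choose an $\epsilon^2$-net $\mathcal A$ inside the set of cores of size $(m,m)$ with $\kappa(A)\le1-\epsilon$. Compute $N(A)$ for $A\in\mathcal A$.
2. As candidates, take the empty core and, for each size up to $(m,m)$, an $\epsilon^2$-net inside $\{\|B\|_F\le1/\epsilon\}$. Accept $B$ if
$$\nu_B(A,1+\epsilon)\le N(A)\le\nu_B(A,1-\epsilon)\quad\text{for all }A\in\mathcal A. \tag{2.2}$$
3. Return an accepted candidate $\hat F$ whose size $(\hat k_1,\hat k_2)$ has the smallest sum. Return the empty core if none is accepted.

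For a core $A$, let $f_A(P)=I-\{I+\eta_A(P)\}^{-1}$. By Lemma D.1, its iterates from $I$ decrease to the largest positive semidefinite solution $Q(A)$ of
$$Q=I-\{I+\eta_A(Q)\}^{-1}. \tag{2.3}$$

**Algorithm 2 (loadings and common components).**

1. Obtain $\hat Q$ by $\lceil1/\epsilon\rceil$ iterations of $f_{\hat F}$ from $I$.
2. Let $\mathcal L$ be spanned by the eigenvectors for the $2m^2$ smallest eigenvalues of $H_{\hat F}$.
3. Let $\hat w=(\hat R,\hat C)$ minimize $|H_{\hat F}w|+|w^\top w-\hat Q|$ to within $\epsilon$, over $w\in\mathcal L$ with $|w|^2\le m(a+b)$.
4. Estimate $S_t=RF_tC^\top$ by $\hat S_t=\hat R\hat F_t\hat C^\top$.

If $\hat F$ is empty, all estimates are zero. For fixed $T$ one may take $\epsilon=1/\log n$. The algorithms then use polylogarithmically many eigendecompositions of order at most $m(p_1+p_2)$, together with grid searches in fixed dimension.

## 3 Theoretical Results

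### 3.1 Technical assumptions

**Assumption A. Dimensions.** $n\to\infty$, $p_1/p_2$ has a limit in $(0,\infty)$, and $T/n\to0$. The tolerance satisfies $\epsilon\to0$ and $\epsilon\ge(T/n)^{1/40}$.

**Assumption B. Factors and loadings.** The core $F$ is deterministic, and $k_1$, $k_2$ and $\Gamma=\sum_t\operatorname{Vec}(F_t)\operatorname{Vec}(F_t)^\top$ do not depend on $n$. The loadings have orthonormal columns and are independent of the errors.

**Assumption C. Errors.** The entries of $E_1,\dots,E_T$ are independent $\mathcal N(0,1/n)$ variables.

The length $T$ may be fixed or growing. Assumption B places the factors on the critical scale and does not restrict their time pattern. The invariant subspaces, the strengths of the blocks and $\eta_F$ depend on $F$ only through $\Gamma$. Section 3.5 relaxes Assumptions B and C.

### 3.2 Asymptotics of the weighted projection

**Theorem 3.1 (Negative eigenvalues).** Under Assumptions A to C, with probability tending to one,
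$$\nu_F(A,1+\epsilon/4)\le N(A)\le\nu_F(A,1-\epsilon/4)\quad\text{for all }A\in\mathcal A .$$

This explains the threshold. For a block $B$, the supremum of $\|\sum_tB_t\otimes A_t\|$ over $\kappa(A)<1$ is $\kappa(B)^{1/2}$ (Lemma B.1). So $B$ affects the counts exactly when $\kappa(B)>1$.

### 3.3 Determining the factor numbers and factor matrices

**Theorem 3.2 (Recovery above the threshold).** Under Assumptions A to C, $\Pr\{(\hat k_1,\hat k_2)=(k_1^+,k_2^+)\}\to1$, and there are orthogonal matrices $O_1,O_2$ such that
$$\sum_t\|O_1\hat F_tO_2^\top-F_{+,t}\|_F^2=o_p(1).$$

For the converse, let $\mathbb P_B$ be the law of the data under Assumption C when the core is $B$ and the two loading matrices are independent and uniformly distributed.

**Theorem 3.3 (Impossibility below the threshold).** Under Assumptions A to C, suppose that $F=B\oplus B'$ with $\kappa(B')<1$. Events whose $\mathbb P_B$-probability tends to zero also have $\mathbb P_F$-probability tending to zero. Consequently no test separates $B$ from $F$ consistently. Any estimator of the factor numbers that is consistent under $\mathbb P_B$ misses $B'$ under $\mathbb P_F$, with probability tending to one.

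If $\Gamma$ is nonsingular, the $F_t$ span all $k_1\times k_2$ matrices, so $F$ is irreducible.

**Corollary 3.1 (A single transition).** Let Assumptions A to C hold and let $F$ be irreducible. If $\kappa(F)>1$, Algorithm 1 consistently estimates $(k_1,k_2)$ and, up to equivalence, $F$. If $\kappa(F)<1$, no test consistently separates $\mathbb P_F$ from pure noise.

### 3.4 Estimating loading spaces and common components

Let $(Q_1,Q_2)=Q(F)$ and $\mu=\sum_t\operatorname{tr}(Q_1F_tQ_2F_t^\top)$. By Lemma D.1, $Q_i$ has rank $k_i^+$. Let $\hat\Pi_1,\hat\Pi_2$ be the orthogonal projectors on the column spaces of $\hat R,\hat C$.

**Theorem 3.4 (Limiting errors).** Under Assumptions A to C,
$$\|\hat\Pi_1R\|_F^2=\operatorname{tr}Q_1+o_p(1),\qquad \|\hat\Pi_2C\|_F^2=\operatorname{tr}Q_2+o_p(1),$$
$$\|\hat S-S\|_F^2=\|F\|_F^2-\mu+o_p(1).$$

**Theorem 3.5 (Optimality).** Let Assumptions A to C hold, with independent uniformly distributed loadings. Let $\tilde\Pi_1,\tilde\Pi_2$ be any estimated orthogonal projectors of bounded rank, and let $\tilde S$ be any estimator of $S$. These may be randomized and may use the true $F$. Then
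$$\|\tilde\Pi_1R\|_F^2\le\operatorname{tr}Q_1+o_p(1),\qquad \|\tilde\Pi_2C\|_F^2\le\operatorname{tr}Q_2+o_p(1),$$
$$\|\tilde S-S\|_F^2\ge\|F\|_F^2-\mu-o_p(1).$$

Theorem 3.4 holds for every sequence of loadings. In the worst case over loadings, ignorance of the factors and their numbers therefore has no first-order cost. When $F=F_+$, the optimal squared distance $\mathcal D^2(\hat R,R)$ of Yu et al. (2022) is $1-\operatorname{tr}(Q_1)/k_1+o_p(1)$.

### 3.5 Correlated errors and random factors

Write $(D_1,D_2,D_3)\cdot X$ for the core with entries $\sum_s(D_3)_{ts}D_1X_sD_2^\top$. Suppose that we observe
$$Y=(\Sigma_1^{1/2},\Sigma_2^{1/2},\Sigma_3^{1/2})\cdot X,$$
where the unknown $\Sigma_i$ have eigenvalues bounded away from zero and infinity. This is (1.1) with separable Gaussian errors, and $R,C,F,S$ now denote the parameters after whitening. Put
$$M_1=\sum_tY_tY_t^\top,\qquad M_2=\sum_tY_t^\top Y_t,\qquad M_3=\big(\operatorname{tr}Y_s^\top Y_t\big)_{s,t}.$$

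**Theorem 3.6 (Unknown covariances).** Let $X$ satisfy Assumptions A to C. Theorems 3.2 and 3.4 remain true when the algorithms are applied to $\tilde X$ in either of the following cases.

1. $\Sigma_1=I$, $\Sigma_2=I$, and $\tilde X=\sqrt n\,(I,I,M_3^{-1/2})\cdot Y$.
2. $T\to\infty$, $\epsilon\ge T^{-1/24}$, and $\tilde X=n^{-1/2}\|Y\|_F^2\,(M_1^{-1/2},M_2^{-1/2},M_3^{-1/2})\cdot Y$.

In case 2, $F$ may also be random, with $(F,R,C)$ independent of the errors and $\sum_t\operatorname{Vec}(F_t)\operatorname{Vec}(F_t)^\top=\Gamma+O_p(T^{-1/2})$. The subspaces defining $F_+$, and the limits, are then those determined by $\Gamma$.

Under Assumption B the lower bounds also apply to $Y$, since $Y$ can be computed from $X$ when the $\Sigma_i$ are known.

## 4 Examples

For fixed $T$, the initial row estimator of Yu et al. (2022) is principal component analysis of a $p_1\times Tp_2$ matrix. An eigenvalue of $\sum_tF_tF_t^\top$ produces an outlier there only if it exceeds $\sqrt T$ (Benaych-Georges and Nadakuditi, 2012). The same holds for the columns.

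**One observation.** For $T=1$ the nonzero blocks are the singular values $\theta$ of $F_1$, with strength $\theta^2$. For $\theta>1$, equation (2.3) gives $Q_1=(\theta^4-1)/(\theta^4+a\theta^2)$. These are the classical threshold and overlap.

**A faint factor.** Let $T=2$ and
$$F_1=\begin{pmatrix}\theta&0\\0&0\end{pmatrix},\qquad F_2=\begin{pmatrix}0&\delta\\ \delta&0\end{pmatrix},\qquad \theta>1,\ \delta>0.$$
This core is irreducible and has strength at least $\theta^2$. So $(\hat k_1,\hat k_2)=(2,2)$ with probability tending to one, for every fixed $\delta>0$. When $\theta^2+\delta^2<\sqrt2$, neither initial covariance matrix has any outlier.

**Isotropic factors.** If $\Gamma=\gamma I$, then $\kappa=\gamma\sqrt{k_1k_2}$. Above the threshold,
$$Q_1=\frac{\kappa^2-1}{\kappa^2+a\gamma k_1}\,I .$$
For $k_1=k_2$ and fixed $T\ge k_1k_2$, the critical value of $\gamma$ is smaller than that of the initial estimator by the factor $\sqrt T$.

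## 5 Conclusions and discussions

For Gaussian errors, proportional dimensions and $T=o(p_1)$, the joint row and column structure ties the factors into blocks that become estimable together. Weighted projection finds every block of strength above one and has optimal limiting errors.

Three limitations remain. We do not decide whether a block of strength exactly one can be detected, although Theorems 3.4 and 3.5 cover such blocks. Algorithm 1 is an exhaustive search whose cost is exponential in $T$, and we have not studied it numerically. Non-Gaussian errors, non-separable dependence and the regime $T\asymp p_1$ are not covered.

## References

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

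Bandeira, A., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Benaych-Georges, F. and Nadakuditi, R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Chen, E. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Ann. Statist.* 52.

Dall'Amico, L., Couillet, R. and Tremblay, N. (2021). Nishimori meets Bethe: a spectral method for node classification in sparse weighted graphs. *J. Stat. Mech.*

Eaton, M. (1989). *Group Invariance Applications in Statistics.* IMS.

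Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Mergny, P., Ko, J. and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. *ICML.*

Montanari, A., Reichman, D. and Zeitouni, O. (2017). On the limitation of spectral methods. *IEEE Trans. Inform. Theory* 63.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Pisier, G. (1996). The operator Hilbert space OH, complex interpolation and tensor norms. *Mem. Amer. Math. Soc.* 122.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory* 1.

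Rossetti, R. and Reeves, G. (2023). Approximate message passing for the matrix tensor product model. arXiv:2306.15580.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS.*

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229. arXiv:2003.10285.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

# Supplementary Material

Let $\|B\|_\circ$ be the supremum of $\|\sum_tu_tB_t\|$ over unit vectors $u\in\mathbb R^T$. For $A$ of size at most $(m,m)$,
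$$\|\mathcal K_{B,A}\|\le\|A\|_F\min\{\|B\|_F,\ m\|B\|_\circ\},\qquad \|A\|_F^2/m\le\kappa(A)\le\|A\|_F^2 . \tag{S.1}$$
The upper bounds follow from the Cauchy–Schwarz inequality, over $t$ or over the entries of $A_t$. The lower bound follows by testing $P\mapsto\sum_tA_tPA_t^\top$ on identity matrices. A net argument on three unit spheres gives $\mathbb E\|E\|_\circ=O(\sqrt{(p_1+p_2+T)/n})=O(1)$, so $\|X\|_\circ=O_p(1)$.

Write $w_0=(R,C)$ and $\mathcal M_Dw=wD$. The map $WP=w_0P$ is an isometry with adjoint $W^*w=w_0^\top w$. Let $H_A^0$ be (2.1) with $E$ in place of $X$. Then
$$H_A=H_A^0-W\mathcal K_{F,A}W^*, \tag{S.2}$$
and the domain of $W$ has dimension at most $2m^2$. In Sections A, B and D we condition on the loadings.

An orthogonal change of the time coordinates, applied to all cores, preserves $\mathcal K_{B,A}$, the norms and the law of $E$. We call it a *time rotation*.

## A Proof of Theorem 3.1: negative eigenvalues

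*Proof.* Apply Lemmas A.1 and A.2 below to each $A\in\mathcal A$, with $x,y$ ranging over an orthonormal basis of the range of $W$. Since $n\epsilon^{28}\ge T\epsilon^{-12}$ and $\log|\mathcal A|=O(T\log(1/\epsilon))$, a union bound applies. With probability tending to one, for all $A\in\mathcal A$,
$$H_A^0\succeq c\epsilon^2I,\qquad J_A:=W^*(H_A^0)^{-1}W=I+O(\epsilon^2). \tag{A.1}$$

By (S.2), $N(A)$ is the number of eigenvalues above one of $(H_A^0)^{-1/2}W\mathcal K_{F,A}W^*(H_A^0)^{-1/2}$. The nonzero eigenvalues of this operator are those of
$$J_A^{1/2}\mathcal K_{F,A}J_A^{1/2}=\mathcal K_{F,A}+O(\epsilon^2).$$
Weyl's inequality completes the proof. ∎

We now state the cited input. Let $\mathcal H=\mathcal B-\sum_\alpha g_\alpha N_\alpha$, with deterministic symmetric $d\times d$ matrices $\mathcal B,N_\alpha$ and independent standard normal $g_\alpha$. Its free version is
$$\mathcal H^{\rm fr}=\mathcal B\otimes1-L-L^*,\qquad L=\sum_\alpha N_\alpha\otimes\ell_\alpha .$$
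Here the $\ell_\alpha$ are the creation operators on the full Fock space with vacuum $\Omega$, so $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}1$ and $\ell_\alpha^*\Omega=0$. Let $\mathsf E_0$ denote compression to the vectors $x\otimes\Omega$. Put
$$\sigma^2=\Big\|\sum_\alpha N_\alpha^2\Big\|,\qquad \varsigma=\sup_{\sum u_\alpha^2=1}\Big\|\sum_\alpha u_\alpha N_\alpha\Big\|_F .$$
Bandeira, Boedihardjo and van Handel (2023, Theorems 2.1 and 2.8) prove the following, with a universal constant $c$.

**(i)** With probability at least $1-e^{-s^2}$, every eigenvalue of $\mathcal H$ lies within $c\{(\sigma\varsigma)^{1/2}(\log d)^{3/4}+\varsigma s\}$ of the spectrum of $\mathcal H^{\rm fr}$.

**(ii)** For $\zeta>0$, $\ \|\mathbb E(\mathcal H-\mathrm i\zeta)^{-1}-\mathsf E_0(\mathcal H^{\rm fr}-\mathrm i\zeta)^{-1}\|\le c\,\sigma^2\varsigma^2\zeta^{-5}$.

We take $\sum_\alpha g_\alpha N_\alpha=\mathcal K_{E,A}$, where the $g_\alpha$ are the entries of $\sqrt nE$. From $\mathbb EE_tE_s^\top=b\delta_{ts}I$ and $\mathbb EE_t^\top E_s=a\delta_{ts}I$ we obtain
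$$\sum_\alpha N_\alpha\mathcal M_DN_\alpha=\mathcal M_{\eta_A(D)}. \tag{A.2}$$
For bounded $\|A\|_F$ this gives $\sigma=O(1)$. Also $\varsigma=O(n^{-1/2})$, because $\|\mathcal K_{E,A}\|_F\le\sqrt2\|E\|_F\|A\|_F$.

**Lemma A.1.** Let $A$ have size at most $(m,m)$ and $\kappa=\kappa(A)<1$. Let $\mathcal Z$ be the free version of $H_A^0$. Then $\mathcal Z\succeq c(1-\kappa)^2$ and $\mathsf E_0\mathcal Z^{-1}=I$. For symmetric pairs $D$,
$$\mathsf E_0[\mathcal Z^{-1}(\mathcal M_D\otimes 1)\mathcal Z^{-1}]=\mathcal M_{D'},\qquad D'=\sum_{j\ge0}\eta_A^j(D).$$

*Proof.* By (A.2), $(L^j)^*(\mathcal M_D\otimes1)L^j=\mathcal M_{\eta_A^j(D)}\otimes1$. Taking $j=1$ and $D=I$ gives $\mathcal Z=(1-L)^*(1-L)$, a factorization of the kind used by Lehner (1999). Moreover $\|L^j\|^2\le c\kappa^j$. Hence $\|(1-L)^{-1}\|\le c/(1-\kappa)$, which proves the lower bound.

Since $L^*(x\otimes\Omega)=0$, we have $\mathcal Z^{-1}(x\otimes\Omega)=\sum_{j\ge0}L^j(x\otimes\Omega)$. The terms lie in mutually orthogonal levels of the Fock space, and both formulas follow. ∎

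**Lemma A.2.** Let $\mathcal H=\mathcal B-\mathcal K_{E,A}$, where $A$ is deterministic with bounded size and norm. Suppose that $\mathcal H^{\rm fr}\succeq\lambda$ with $\lambda\ge c\epsilon^2$. For deterministic unit vectors $x,y$ and large $n$, with probability $1-O(e^{-cn\epsilon^{28}})$,
$$\mathcal H\succeq\lambda/2,\qquad \big\langle x,\{\mathcal H^{-1}-\mathsf E_0(\mathcal H^{\rm fr})^{-1}\}y\big\rangle=O(\epsilon^2).$$

*Proof.* Since $\epsilon\ge n^{-1/40}$, we have $n^{-1/4}(\log n)^{3/4}=o(\epsilon^2)$. The first claim follows from (i), with $s$ a small multiple of $\sqrt n\epsilon^2$.

Take $\zeta=\epsilon^6$. Shifting either operator by $\mathrm i\zeta$ changes its inverse by $O(\zeta/\lambda^2)=O(\epsilon^2)$. The error in (ii) is $O(n^{-1}\epsilon^{-30})=O(\epsilon^2)$. Finally, $\langle x,(\mathcal H-\mathrm i\zeta)^{-1}y\rangle$ is a function of $g$ with Lipschitz constant $O(n^{-1/2}\zeta^{-2})$. By Gaussian concentration it is within $\epsilon^2$ of its mean with the stated probability. ∎

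## B Proof of Theorem 3.2: recovery above the threshold

*Proof.* Work on the event in Theorem 3.1. By Lemma B.1, the blocks of $F_-$ contribute singular values at most $\sqrt{1-\epsilon}<1-\epsilon/4$. So $F$ may be replaced by $F_+$ in that theorem. By (S.1), a candidate within $\epsilon^2$ of $F_+$ is accepted for large $n$. Therefore
$$\hat k_1+\hat k_2\le k_1^++k_2^+. \tag{B.1}$$
Combining (2.2) with Theorem 3.1 gives, for all $A\in\mathcal A$,
$$\nu_{\hat F}(A,1+\epsilon)\le\nu_F(A,1-\epsilon),\qquad \nu_F(A,1+\epsilon)\le\nu_{\hat F}(A,1-\epsilon). \tag{B.2}$$
It suffices to prove the conclusion for every deterministic sequence of candidates that satisfies (B.1) and (B.2).

Such a sequence is bounded. Otherwise pass to a subsequence with $\|\hat F\|_F\to\infty$, and fix $0<s<1/2$ with $s\|F\|_F<1/2$. Take $A\in\mathcal A$ within $\epsilon^2$ of $s\hat F/\|\hat F\|_F$, padded with zeros. By (S.1),
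$$\|\mathcal K_{\hat F,A}\|\ge s\|\hat F\|_F/m-\epsilon\to\infty,$$
whereas $\nu_F(A,1-\epsilon)=0$. This contradicts (B.2).

After a time rotation, both $F_t$ and $\hat F_t$ vanish for $t>2m^2$, and $\mathcal A$ is still a net. Every subsequence therefore has a further subsequence along which the sizes are constant and $(F,\hat F)\to(F^\infty,B)$. The core $F^\infty$ has the same $\Gamma$ as $F$, so $F_+\to F_+^\infty$.

Let $\kappa(A)<1$, and suppose that one is an eigenvalue of neither $\mathcal K_{F^\infty,A}$ nor $\mathcal K_{B,A}$. Approximating $A$ by net points in (B.2) gives $\nu_B(A,1)=\nu_{F^\infty}(A,1)$. By Lemma B.2, $B_+$ is equivalent to $F^\infty_+$. By (B.1), $B=B_+$. Since the subsequence was arbitrary, both conclusions follow. ∎

Part (1) of the next lemma is Haagerup's Cauchy–Schwarz inequality; see Pisier (1996). We include the proof because we need the case of equality.

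**Lemma B.1.**

1. $\|\mathcal K_{B,A}\|^2\le\kappa(B)\kappa(A)$. Hence the strength of a direct sum is the largest strength of its summands.
2. If $\kappa(B)>0$, there is a nonzero pair $Z\succeq0$ with $\eta_B(Z)=\kappa(B)Z$. If $B$ is irreducible, then $Z\succ0$.
3. If $A$ and $B$ are irreducible and $\|\mathcal K_{B,A}\|=\kappa(A)=\kappa(B)>0$, they are equivalent.

*Proof.* Write $\Phi_B(P)=\sum_tB_tPB_t^\top$. Let $P_1,P_2$ be leading singular vectors, of unit Frobenius norm, of the map $P\mapsto\sum_tB_tPA_t^\top$. Take singular value decompositions $P_i=U_iD_iV_i^\top$ with $D_i\succ0$. The matrices $Z_i=U_iD_iU_i^\top$ and $Z_i'=V_iD_iV_i^\top$ have unit Frobenius norm, and
$$\begin{aligned}\|\mathcal K_{B,A}\|&=\sum_t\big\langle D_1^{1/2}U_1^\top B_tU_2D_2^{1/2},\ D_1^{1/2}V_1^\top A_tV_2D_2^{1/2}\big\rangle_F\\&\le\langle Z_1,\Phi_B(Z_2)\rangle_F^{1/2}\,\langle Z_1',\Phi_A(Z_2')\rangle_F^{1/2}\le\{\kappa(B)\kappa(A)\}^{1/2}.\end{aligned}$$
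This proves (1).

Suppose that equality holds with a positive value, as it does when $A=B\ne0$. Then $Z_1,Z_2$ are leading singular vectors of $\Phi_B$, that is,
$$\sum_tB_tZ_2B_t^\top=\kappa(B)Z_1,\qquad \sum_tB_t^\top Z_1B_t=\kappa(B)Z_2 .$$
Their ranges are therefore invariant, and are full if $B$ is irreducible. The pair $(Z_1/\sqrt a,Z_2/\sqrt b)$ proves (2).

In (3), this argument shows that all $U_i$ and $V_i$ are square. Equality in the Cauchy–Schwarz step, between vectors of equal length, gives $U_1^\top B_tU_2=V_1^\top A_tV_2$ for every $t$. ∎

**Lemma B.2.** Let $B,B'$ have sizes at most $(m,m)$. Suppose that $\nu_B(A,1)=\nu_{B'}(A,1)$ for every $A$ of size $(m,m)$ such that $\kappa(A)<1$ and one is an eigenvalue of neither $\mathcal K_{B,A}$ nor $\mathcal K_{B',A}$. Then $B_+$ and $B'_+$ are equivalent.

*Proof.* The counts are additive over blocks, and blocks of strength at most one contribute nothing. Cancel equivalent blocks of $B_+$ and $B'_+$ in pairs. Suppose that some block remains. Choose a remaining block $D$ of largest strength $\kappa_0>1$, and say that it belongs to $B$.

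By Lemma B.1(1) and (3), every remaining block $D'$ of $B'$ satisfies $\|\mathcal K_{D',D}\|<\kappa_0$. Take $A=sD$, padded with zeros, with $s$ slightly larger than $1/\kappa_0$ and outside a finite exceptional set. Then $\kappa(A)=s^2\kappa_0<1$. The block $D$ contributes to $\nu_B(A,1)$, and no remaining block contributes to $\nu_{B'}(A,1)$. This is a contradiction. ∎

## C Proof of Theorem 3.3: impossibility below the threshold

*Proof.* Condition on the loadings of $B$. The loadings of $B'$ are then uniform in the orthogonal complements. Let $(U,V)$ and $(U',V')$ be independent copies of them, and put $Z_1=U^\top U'$, $Z_2=V^\top V'$ and $\kappa=\kappa(B')$. The second moment of the conditional likelihood ratio is
$$\mathbb E\exp\Big\{n\sum_t\langle Z_1,B_t'Z_2B_t'^\top\rangle_F\Big\}\le\mathbb E\,e^{n\kappa\|Z_1\|_F\|Z_2\|_F}\le\prod_{i=1}^2\mathbb E\,e^{\kappa p_i\|Z_i\|_F^2/2}.$$

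Each $Z_i$ is distributed as a $k\times k$ corner of a Haar orthogonal matrix of order $q=p_i-O(1)$, with $k$ fixed. Its density on $\{\|Z\|\le1\}$ is proportional to $\det(I-Z^\top Z)^{(q-2k-1)/2}$ (Eaton, 1989, Chapter 7). This function is bounded below on $\{\|Z\|_F\le q^{-1/2}\}$, so the normalizing constant is $O(q^{k^2/2})$. It is also at most $\exp\{-(q-2k-1)\|Z\|_F^2/2\}$.

Since $\kappa<1$, Gaussian integration shows that both expectations are bounded, uniformly in the conditioning. The Cauchy–Schwarz inequality now gives $\mathbb P_F(\mathcal E)\le c\,\mathbb P_B(\mathcal E)^{1/2}$ for every event $\mathcal E$. ∎

## D Proof of Theorem 3.4: limiting errors

*Proof.* If $F_+$ is empty, then $Q(F)=0$ and the claim follows from Theorem 3.2. Otherwise put $A=F_+$, $Q=Q(A)\succ0$ and $G=I-Q$. Since $Q(F)=Q\oplus0$, the traces and $\mu$ may be computed from $A$.

Replacing $\hat F$ by an equivalent core rotates $\hat w$ and leaves $\hat\Pi_i$ and $\hat S$ unchanged. So we may assume $\|\hat F-A\|_F=o_p(1)$. By (S.1), $\|H_{\hat F}-H_A\|=o_p(1)$. For every fixed $j$ we eventually have $Q(\hat F)\preceq\hat Q\preceq f^j_{\hat F}(I)$. Lemma D.1 therefore gives $\hat Q=Q+o_p(1)$.

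By (S.2) and Lemma D.2, with probability tending to one, all but the $2m^2$ smallest eigenvalues of $H_{\hat F}$ exceed a positive constant. The vector $\bar w$ of Lemma D.2 is thus within $o_p(1)$ of $\mathcal L$, and the minimum in Algorithm 2 is $o_p(1)$. Hence
$$H_A\hat w=o_p(1),\qquad \hat w^\top\hat w=Q+o_p(1).$$

Let $P=w_0^\top\hat w$. Since $\Psi(Q)=Q^2$, equation (D.2) gives $P^\top P=Q^2+o_p(1)$. Consequently
$$\|\hat\Pi_1R\|_F^2=\operatorname{tr}\{(\hat R^\top\hat R)^{-1}P_1^\top P_1\}=\operatorname{tr}Q_1+o_p(1),$$
and the same holds for the columns.

Finally, $\|\hat S\|_F^2=\mu+o_p(1)$. By (D.1) and $\eta_A(Q)=QG^{-1}$, the following equalities hold up to $o_p(1)$:
$$2\sum_t\langle\hat S_t,S_t\rangle_F=\langle P,\mathcal K_{F,A}P\rangle=\langle P^\top P,G^{-1}\rangle=\langle Q,\eta_A(Q)\rangle=2\mu .$$
Expanding $\|\hat S-S\|_F^2$ completes the proof. ∎

**Lemma D.1.** For every core $A$, the iterates $f_A^j(I)$ decrease to the largest positive semidefinite solution $Q$ of (2.3). Put $G=I-Q$ and $A_t^\dagger=G_1^{1/2}A_tG_2^{1/2}$.

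1. $G\succ0$ and $\eta_A(Q)=QG^{-1}$. The pair $Q$ is block diagonal. It is zero on blocks of strength at most one and positive definite on the others.
2. If no block has strength exactly one, then $\kappa(A^\dagger)<1$.
3. At a core with $A=A_+$, the pair $Q$ depends continuously on the map $\eta_A$.

*Proof.* The map $f_A$ is monotone on positive semidefinite pairs and takes values below $I$. So its iterates from $I$ decrease to a fixed point $Q$, and they preserve the block structure. Any $Z$ with $0\preceq Z\preceq f_A(Z)$ satisfies $Z\preceq f_A^j(I)$ for all $j$, and hence $Z\preceq Q$. The first two assertions of (1) follow from (2.3).

On a block where $Q\ne0$, we have $\langle Q,\eta_A(Q)\rangle=\langle Q,QG^{-1}\rangle>|Q|^2$, so the strength exceeds one. Conversely, on a block of strength above one, take $Z\succ0$ from Lemma B.1(2). Then $f_A(sZ)\succeq sZ$ for small $s>0$, so $Q\succ0$ there.

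For (2), we may treat each block separately by Lemma B.1(1). Blocks of strength below one are unchanged. On any other block, let $\rho<1$ be the largest eigenvalue of $G$. The pair $Z=QG^{-1}\succ0$ satisfies
$$\eta_{A^\dagger}(Z)=G^{1/2}\eta_A(Q)G^{1/2}=Q\preceq\rho Z .$$
The eigenvector of $\eta_{A^\dagger}$ in Lemma B.1(2) lies below a multiple of $Z$. Iterating the positive map $\eta_{A^\dagger}$ gives $\kappa(A^\dagger)\le\rho$.

For (3), limits of fixed points are fixed points, so they lie below $Q$. Conversely $f_A(sQ)\succ sQ$ for $0<s<1$. This strict inequality survives small perturbations, so the perturbed largest fixed point lies above $sQ$. ∎

Applying (3) to each block shows that $Q(F)$ converges as $a$ converges. All constants below are therefore uniform in $n$.

**Lemma D.2.** Let $A=F_+$, or let $A=F$ when no block has strength one. Put $Q=Q(A)$, $G=I-Q$ and $\Psi(Z)=Z-G\eta_A(Z)G$. Then $\Psi$ has a bounded inverse, $\Psi(Q)=Q^2$, and $H_A^0\succeq c$ with probability tending to one. Uniformly over $\delta\le1$ and bounded $v$ with $|H_Av|\le\delta$, the pair $P=w_0^\top v$ satisfies
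$$\mathcal K_{F,A}P=PG^{-1}+O(\delta)+o_p(1), \tag{D.1}$$
$$\Psi(v^\top v)=P^\top P+O(\delta)+o_p(1). \tag{D.2}$$
Let $\bar P$ be $Q$, extended by zero rows if $A=F_+$. There is a random $\bar w$ such that
$$H_A\bar w=o_p(1),\qquad w_0^\top\bar w=\bar P+o_p(1),\qquad \bar w^\top\bar w=Q+o_p(1).$$

*Proof.* The map $Z\mapsto G\eta_A(Z)G$ is similar to $\eta_{A^\dagger}$, whose norm is below one. So $\Psi$ has a bounded inverse. Also $\Psi(Q)=Q-GQ=Q^2$.

Since $I+\eta_A(I)=G^{-1}+\eta_A(G)$, we have
$$\mathcal M_{G^{1/2}}H_A^0\mathcal M_{G^{1/2}}=H^0_{A^\dagger},$$
and the same holds for the free versions. Lemmas A.1 and A.2 give $H_A^0\succeq c$ and
$$W^*(H_A^0)^{-1}W=\mathcal M_G+o_p(1). \tag{D.3}$$
For a bounded deterministic symmetric pair $D$, they also give
$$W^*(H_A^0)^{-1}\mathcal M_D(H_A^0)^{-1}W=\mathcal M_\Lambda+o_p(1),\qquad \Psi(\Lambda)=GDG . \tag{D.4}$$
Indeed, Lemma A.1 identifies the free value as $\Lambda=G^{1/2}\sum_j\eta^j_{A^\dagger}(G^{1/2}DG^{1/2})G^{1/2}$, which solves the stated equation. To transfer it, apply Lemma A.2 to $H_A^0+s\mathcal M_D$ and expand both inverses in $s$, with remainder $O(s^2)$. Then let $n\to\infty$, followed by $s\to0$.

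Given $v$, put $Z=\mathcal K_{F,A}P$. By (S.2), $v=(H_A^0)^{-1}WZ+O(\delta)$. Applying $W^*$ and (D.3) gives $P=ZG+O(\delta)+o_p(1)$, which is (D.1).

For a symmetric pair $J$, take $D=J-\eta_A(GJG)$, so that $\Lambda=GJG$ in (D.4). Up to $O(\delta)+o_p(1)$,
$$\langle\Psi(v^\top v),J\rangle=\langle v,vD\rangle=\langle Z,ZGJG\rangle=\langle P^\top P,J\rangle .$$
Letting $J$ run through a basis proves (D.2).

Finally, $\mathcal K_{F,A}\bar P=\bar PG^{-1}$. Set $\bar w=(H_A^0)^{-1}W\mathcal K_{F,A}\bar P$. Then $W^*\bar w=\bar P+o_p(1)$ by (D.3), and
$$H_A\bar w=W\mathcal K_{F,A}(\bar P-W^*\bar w)=o_p(1).$$
Equation (D.2) and $\Psi(Q)=Q^2$ give $\bar w^\top\bar w=Q+o_p(1)$. ∎

## E Proof of Theorem 3.5: optimality

*Proof.* Suppose first that no block has strength one. Let $H=H_F$, and take $\bar w=(\bar R,\bar C)$ from Lemma D.2 with $A=F$. A *statistic* may depend on the data, on $F$ and on independent randomization. We claim that every bounded pair-valued statistic $v$ satisfies
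$$\langle w_0-\bar w,v\rangle=o_p(1). \tag{E.1}$$

Fix $0<\delta<1$. The spectral decomposition of $H$ gives statistics $u,v'$ such that
$$v=u+Hv',\qquad |u|\le|v|,\qquad |Hu|\le\delta|v|,\qquad |v'|\le|v|/\delta .$$
By Lemma E.1 and $H\bar w=o_p(1)$, we have $\langle w_0-\bar w,Hv'\rangle=o_p(1)$.

For the other part, put $P=w_0^\top u$ and $\operatorname{sym}Z=(Z+Z^\top)/2$. Applying (D.2) to $\bar w\pm u$, and (D.1) to $u$, gives
$$\Psi(\operatorname{sym}(\bar w^\top u))=\operatorname{sym}(QP),\qquad \Psi(P)=P-GP=QP,$$
both up to $O(\delta)+o_p(1)$. The map $\Psi$ commutes with transposition and has a bounded inverse. So $\operatorname{sym}(\bar w^\top u)=\operatorname{sym}P$ to the same accuracy. Taking the inner product with $I$ gives $\langle w_0-\bar w,u\rangle=O(\delta)+o_p(1)$. Letting $\delta\to0$ proves (E.1).

In particular, $(R-\bar R)^\top y=o_p(1)$ for every estimated unit vector $y$, and likewise for $C$. Applying this to an orthonormal basis of the range of $\tilde\Pi_1$ yields
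$$\|\tilde\Pi_1R\|_F^2=\|\tilde\Pi_1\bar R\|_F^2+o_p(1)\le\operatorname{tr}Q_1+o_p(1).$$
The column bound is identical.

For the common components, projection on a ball lets us assume $\|\tilde S\|_F\le\|F\|_F$. After a time rotation, $F_t=0$ for $t>k_1k_2$. Put $\bar S_t=\bar RF_t\bar C^\top$. The difference
$$S_t-\bar S_t=(R-\bar R)F_tC^\top+\bar RF_t(C-\bar C)^\top$$
has nuclear norm $O_p(1)$. For fixed $j$, each of the $j$ leading singular components of $\tilde S_t$ has inner product $o_p(1)$ with this difference. The rest of $\tilde S_t$ has spectral norm at most $\|F\|_F/\sqrt j$. Letting $j\to\infty$ gives $\sum_t\langle\tilde S_t,S_t-\bar S_t\rangle_F=o_p(1)$. Hence
$$\|\tilde S-S\|_F^2=\|\tilde S-\bar S\|_F^2+\|F\|_F^2-\|\bar S\|_F^2+o_p(1)\ge\|F\|_F^2-\mu-o_p(1).$$

Now allow blocks of strength one. For $s>1$ close to one, the core $sF$ has none. From data $X'$ with core $sF$ and an independent error array $E'$, form $X'/s+(1-s^{-2})^{1/2}E'$. These are data with core $F$ and the same loadings. So the bounds for $sF$ apply to any estimators for $F$, with $\tilde S$ multiplied by $s$. As $s\downarrow1$, the pair $Q(sF)$ decreases to a fixed point of $f_F$ lying above $Q(F)$, and this must be $Q(F)$. The theorem follows. ∎

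**Lemma E.1.** With independent uniform loadings, $\langle H_Fw_0,v\rangle=o_p(1)$ for every bounded statistic $v$.

*Proof.* We use the integration by parts that underlies the van Trees inequality. Let $\tilde w_i$ have independent $\mathcal N(0,1/p_i)$ entries, and realize the uniform loadings as $w_0=\tilde w(\tilde w^\top\tilde w)^{-1/2}$. Both $\tilde w^\top\tilde w-I$ and $\tilde w-w_0$ are $O_p(n^{-1/2})$.

Let $\tilde{\mathbb P}$ be the joint law under which the data have loadings $\tilde w$ in place of $w_0$. Given $\tilde w$, the likelihood ratio of the original law to $\tilde{\mathbb P}$ has second moment
$$\exp\Big\{n\sum_t\|\tilde w_1F_t\tilde w_2^\top-RF_tC^\top\|_F^2\Big\}=O_p(1).$$
So the original law is contiguous to $\tilde{\mathbb P}$, and it suffices to work under $\tilde{\mathbb P}$.

Given the data, $\tilde w$ has density proportional to $e^{-n\mathcal V(w)}$, where
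$$\mathcal V(w)=\tfrac12|w|^2+\tfrac12\sum_t\|X_t-w_1F_tw_2^\top\|_F^2,\qquad \nabla\mathcal V(w)=H_Fw+w\,\eta_F(w^\top w-I).$$
The statistic $v$ does not depend on $w$. Integration by parts in $w$ therefore gives
$$n\,\mathbb E\langle\nabla\mathcal V(\tilde w),v\rangle^2=\mathbb E\,\partial_v^2\mathcal V(\tilde w),$$
where
$$\partial_v^2\mathcal V(\tilde w)=|v|^2+\sum_t\|v_1F_t\tilde w_2^\top+\tilde w_1F_tv_2^\top\|_F^2-\langle v,\mathcal K_{E,F}v\rangle .$$
The expectation of the last expression is $O(1)$, by (S.1) and $\mathbb E\|E\|_\circ=O(1)$. Thus $\langle\nabla\mathcal V(\tilde w),v\rangle=O_p(n^{-1/2})$. Since $\nabla\mathcal V(\tilde w)=H_Fw_0+o_p(1)$, the lemma follows. ∎

## F Proof of Theorem 3.6: unknown covariances

*Proof.* Theorems 3.2 and 3.4 survive any perturbation $\tilde X=X+\Delta$ with $\|\Delta\|_\circ=O_p(\epsilon^6)$. Indeed, by (S.1), absorbing $\mathcal K_{\Delta,A}$ into $H_A^0$ changes it by $O_p(\epsilon^6)$, uniformly over $\mathcal A$. In (A.1) this preserves positivity and changes $J_A$ by $O_p(\epsilon^2)$. So Theorem 3.1 and Section B still apply. Section D needs only that the change in $H_{\hat F}$ be $o_p(1)$.

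Let $Z$ be a $d\times d'$ standard Gaussian matrix with $d\le d'$, and let $\Lambda\succeq0$ have bounded norm. Bernstein's inequality and a net of the unit sphere give
$$\|Z\Lambda Z^\top-(\operatorname{tr}\Lambda)I\|=O_p(\sqrt{dd'}).$$
Apply this to the unfoldings of the errors, for which $(d,d')$ is $(p_1,Tp_2)$, $(p_2,Tp_1)$ or $(T,n^2)$. Only the last is needed in case 1. The singular values of an unfolding are of order $\sqrt{d'/n}$, and the signal has norm $O(1)$. With $\tau_i=\operatorname{tr}\Sigma_i$ and $\tau=\tau_1\tau_2\tau_3$, we obtain
$$M_i=\frac{\tau}{n\tau_i}\{\Sigma_i+O_p(\rho_i)\},\qquad \rho_1=\rho_2=T^{-1/2},\quad\rho_3=n^{-1/2},$$
in spectral norm. Taking the trace of $M_3$ gives $\|Y\|_F^2=(\tau/n)\{1+O_p(\rho_3)\}$.

The scalar factors cancel in both definitions of $\tilde X$. So $\tilde X$ is obtained from $X$ by multiplying each whitened mode by $I+O_p(\rho_i)$. Since $\|X\|_\circ=O_p(1)$, the norm $\|\tilde X-X\|_\circ$ is $O_p(n^{-1/2})$ in case 1 and $O_p(T^{-1/2})$ in case 2. Both are $O_p(\epsilon^6)$.

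For random factors, write the $T\times k_1k_2$ matrix with rows $\operatorname{Vec}(F_t)^\top$ as $U\Gamma_n^{1/2}$, where $U^\top U=I$. The core $F'$ corresponding to $U\Gamma^{1/2}$ satisfies Assumption B conditionally on $F$, and
$$\|F-F'\|_F\le c\|\Gamma_n-\Gamma\|^{1/2}=O_p(T^{-1/4})=O_p(\epsilon^6).$$
This difference can be absorbed into $\Delta$ as well. ∎
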